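# The exact price of an unknown variance for estimating the non zero components of a Gaussian vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian vector of dimension $n$ has an unknown variance, and at least $d$ components of its mean are zero. We compute what is lost when neither the variance nor the number of non zero components is known. Let $\Delta=2\pi n^2/(d^2\log d)$ and $d\gg\sqrt n$. The minimax Kullback risk is then asymptotically multiplied by $\max\{1,\log_2(1+\Delta)\}$, and the minimax quadratic risk by $\max\{1,\Delta\}$. One estimator attains both bounds for all $d$. In particular, nothing is lost if and only if $d\ge(1-o(1))\,n\sqrt{2\pi/\log n}$, so that the zero components may be a vanishing minority. The same quantity $\Delta$ gives the exact threshold for detecting a non zero component and, when $d=o(n)$, the exact minimax risk for estimating the variance.

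**Mathematics Subject Classification.** 62C20, 62G05, 62C12.

**Keywords and phrases.** Adaptation, Kullback risk, minimax risk, sparsity, unknown variance.

## Introduction

We observe

$$\mathbf X=\mathbf m+\tau\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I_n),$$

where $\mathbf m\in\mathbb R^n$ and $\tau>0$ are both unknown. Without an assumption on $\mathbf m$ the variance cannot be recovered, because a mean with independent Gaussian components looks exactly like additional noise. Methods for estimating the non zero components therefore assume that many components are zero. Huet [16] selects by penalised likelihood among the supports of size at most $k_n$, and bounds the Kullback risk with a penalty that is made explicit for $k_n\le n/2$. We determine how large $k_n$ may be, for any method, and how much is lost compared with a known variance.

Let $J(\mathbf m)=\{i:m_i\ne0\}$ and $\Theta_k=\{\mathbf m:|J(\mathbf m)|\le k\}$. We write $\|\mathbf x\|_n^2=\|\mathbf x\|^2/n$, and $\mathbf x_J$ is the vector $\mathbf x$ with its components outside $J$ set to zero. The Kullback loss is

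$$\mathcal K_{(\mathbf m,\tau^2)}(\mathbf g,\sigma^2)=\frac n2\left\{\log\frac{\sigma^2}{\tau^2}-1+\frac{\tau^2+\|\mathbf m-\mathbf g\|_n^2}{\sigma^2}\right\}.$$

Our benchmarks are the minimax risks of a statistician who knows both $k$ and $\tau$:

$$R(n,k)=\inf_{\tilde{\mathbf m},\tilde\sigma}\sup_{\mathbf m\in\Theta_k}\mathrm E_{\mathbf m,1}\,\mathcal K_{(\mathbf m,1)}(\tilde{\mathbf m},\tilde\sigma^2),\qquad Q(n,k)=\inf_{\tilde{\mathbf m}}\sup_{\mathbf m\in\Theta_k}\mathrm E_{\mathbf m,1}\|\tilde{\mathbf m}-\mathbf m\|^2 .$$

A statistician who only knows that at least $d$ components are zero pays the prices

$$\Pi_R(n,d)=\inf_{\tilde{\mathbf m},\tilde\sigma}\ \max_{1\le k\le n-d}\ \sup_{\mathbf m\in\Theta_k,\,\tau>0}\frac{\mathrm E\,\mathcal K_{(\mathbf m,\tau^2)}(\tilde{\mathbf m},\tilde\sigma^2)}{R(n,k)},$$

$$\Pi_Q(n,d)=\inf_{\tilde{\mathbf m}}\ \max_{1\le k\le n-d}\ \sup_{\mathbf m\in\Theta_k,\,\tau>0}\frac{\mathrm E\|\tilde{\mathbf m}-\mathbf m\|^2}{\tau^2Q(n,k)}.$$

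Both prices are at least 1 and are non increasing in $d$. Put

$$\Delta=\Delta(d)=\frac{2\pi n^2}{d^2\log d}.\tag{1}$$

In Theorems 2.2 and 2.3 we show that, when $d/\sqrt n\to\infty$,

$$\Pi_R(n,d)\sim\max\{1,\log_2(1+\Delta)\},\qquad \Pi_Q(n,d)\sim\max\{1,\Delta\}.\tag{2}$$

Adaptation to the variance and to the sparsity thus costs nothing, even in the constant, up to $k_n=n-n\sqrt{2\pi/\log n}$. It has an explicit cost beyond that point.

The form of $\Delta$ has a simple explanation. Take $\tau=1$. Near the origin, the data reveal the distribution of the $m_i$'s up to the frequency $\sqrt{\log d}$. A smooth distribution therefore cannot be told from its discretisation on a lattice of mesh $2\pi/\sqrt{\log d}$. Discretising $\mathcal N(0,\delta)$ in this way creates an atom at zero, whose mass equals $d/n$ when $\delta=\Delta$. So a vector with $d$ zeros can imitate a very sparse vector observed with variance $1+\Delta$. We show with Fejér's kernel that it can imitate no larger variance. We also show that a suitable shrinkage estimator remains minimax in this regime when the variance is overestimated by a factor of at most 2. This places the transition at $\Delta=1$.

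The method is described in Section 1 and the results are stated in Section 2. They are compared with earlier work in Section 3. The remaining sections contain the proofs.

## 1. The method

Let $n\ge100$ and

$$a=\frac{\log n}{\sqrt n},\qquad \rho=n^{-1/8},\qquad\gamma=\frac1{\sqrt{\log n}}.$$

We denote by $\phi_s$ the density of $\mathcal N(0,s^2)$, with $\phi=\phi_1$, by $Z$ a standard Gaussian variable, and by $D_x$ the unit mass at $x$. For a measure $P$ on $\mathbb R$ we write $P[x]=P([-x,x])$. Let $P_n$ be the empirical distribution of the $X_i$'s. Let $\mathcal G$ be the set of symmetric positive measures with mass at most 1, and let $P_{G,s}$ be the measure with density $G*\phi_s$.

**The variance.** We say that $(G,s)\in\mathcal G\times(0,\infty)$ *fits* the data if

$$\sup_{x\ge0}\left|\sqrt{P_n[x]}-\sqrt{P_{G,s}[x]}\right|\le a.\tag{3}$$

Let $\hat\tau$ be the largest $s$ for which some $(G,s)$ fits. Let $\hat G$ be a corresponding $G$, and $\hat f=\hat G*\phi_{\hat\tau}$.

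Fitting pairs exist almost surely (Lemma 8.2). The largest $s$ is attained, because $P_{G,s}[x]\le x/s$, the set $\mathcal G$ is vaguely compact, and (3) is a closed condition. Our results hold for any measurable choice of $\hat G$.

**A shrinkage estimator.** We set

$$\psi=\frac{\hat f'}{\hat f+\rho/\hat\tau},\qquad u=1-\hat\tau^2\int\frac{(\hat f')^2}{\hat f+\rho/\hat\tau},\qquad m_i^B=X_i+\hat\tau^2\psi(X_i),\qquad\sigma_B^2=\hat\tau^2(1+u).$$

The Cauchy–Schwarz inequality gives $\int(\hat f')^2/\hat f\le\hat\tau^{-2}$, so that $0\le u\le1$.

**A threshold estimator.** Define $t_1>\dots>t_n>1$ by $\mathrm E(Z^2\mathbb 1_{|Z|\ge t_j})=j/(2n)$. Let $|X|_{(1)}\ge\dots\ge|X|_{(n)}$ be the ordered absolute values. Let $\hat k$ be the largest $j$ such that $|X|_{(j)}\ge\hat\tau t_j$, with $\hat k=0$ if there is none. Let $\hat J$ be the set of indices of the $\hat k$ largest $|X_i|$'s. We set

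$$\mathbf m^T=\mathbf X_{\hat J},\qquad\sigma_T^2=\|\mathbf X_{\hat J^c}\|_n^2 .$$

**The final estimator.** We take for $\hat{\mathbf m}$ the projection of $\mathbf m^T$ onto the ball $\{\mathbf g:\|\mathbf g-\mathbf m^B\|_n^2\le\gamma\hat\tau^2\}$. We take for $\hat\sigma^2$ the projection of $\sigma_T^2$ onto the interval $[\sigma_B^2-\gamma\hat\tau^2,\sigma_B^2+\gamma\hat\tau^2]$.

None of these estimators uses a bound on $\tau$, on $\mathbf m$ or on the number of zeros.

## 2. Theorems

Limits are taken as $n\to\infty$, and the integers $d$ and $k$ may depend on $n$.

### 2.1. Control of the variance

**Theorem 2.1.** *(i) There are absolute constants $C,c>0$ such that the following holds for $n$ large enough. For all $\mathbf m\in\mathbb R^n$ and $\tau>0$, with probability at least $1-e^{-c\log^2n}$, we have $\hat\tau\ge\tau$ and, if $\mathbf m\in\Theta_{n-d}$ with $d\ge\sqrt n$,*

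$$\frac{\hat\tau^2}{\tau^2}\le1+\left(1+C\frac{\log\log n}{\log n}\right)\Delta(d).$$

*(ii) If $d\ge\sqrt n$ and $d/n\to0$, then*

$$\inf_{\tilde\tau}\sup_{\mathbf m\in\Theta_{n-d},\,\tau>0}\mathrm E\left|\log\frac{\tilde\tau^2}{\tau^2}\right|\sim\frac12\log\{1+\Delta(d)\}.$$

*(iii) There is an estimator such that $\tilde\tau/\tau\to1$ in probability, uniformly over $\mathbf m\in\Theta_{n-d}$ and $\tau>0$, if and only if $d\sqrt{\log n}/n\to\infty$.*

### 2.2. Control of the Kullback and quadratic risks

**Theorem 2.2.** *There is a sequence $r_n\to0$ such that, for $n$ large enough and for all $1\le k\le n-\sqrt n$, $\mathbf m\in\Theta_k$ and $\tau>0$,*

$$\mathrm E\,\mathcal K_{(\mathbf m,\tau^2)}(\hat{\mathbf m},\hat\sigma^2)\le(1+r_n)\max\big\{1,\log_2(1+\Delta(n-k))\big\}\,R(n,k),$$

$$\mathrm E\|\hat{\mathbf m}-\mathbf m\|^2\le(1+r_n)\max\{1,\Delta(n-k)\}\,\tau^2Q(n,k).$$

**Theorem 2.3.** *If $d\le n-1$ and $d/\sqrt n\to\infty$, the equivalences (2) hold.*

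**Corollary 2.4.** *Let $0\le d\le n-1$ be any sequence, and let $\Pi$ be either price.*

*(i) $\Pi(n,d)\to1$ if and only if $\liminf d\sqrt{\log n}/n\ge\sqrt{2\pi}$.*

*(ii) $\limsup\Pi(n,d)<\infty$ if and only if $\liminf d\sqrt{\log n}/n>0$.*

*(iii) If $d\ge\sqrt n$ and $\Delta\to\infty$, the minimax Kullback risk over $\mathbf m\in\Theta_{n-d}$ and $\tau>0$ is equivalent to $(n/2)\log\Delta$.*

Two comments are in order.

1. *A consistent estimator of the variance is not needed.* If $d\sim bn/\sqrt{\log n}$ with $b\ge\sqrt{2\pi}$, no such estimator exists. Nevertheless $(\hat{\mathbf m},\hat\sigma^2)$ is asymptotically minimax, with the exact constant, for all $1\le k\le n-d$ at once.

2. *The two prices have different causes.* For the quadratic risk the cost comes from ignoring $\tau$ and $k$ together, since $\mathbf X$ is asymptotically minimax when $k\sim n$. For the Kullback risk with $\Delta\to\infty$, part (iii) shows that the whole price is paid even when $k$ is known.

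### 2.3. Detection of the non zero components

Let $\check J=\{i:|X_i|>\hat\tau\sqrt{2\log n}\}$ and $\lambda=\sqrt{2\{1+\Delta(d)\}\log n}$.

**Theorem 2.5.** *We have $\mathrm{pr}\{\check J\not\subset J(\mathbf m)\}\to0$ uniformly over all $\mathbf m\in\mathbb R^n$ and $\tau>0$. Moreover, let $\sqrt n\le d\le n-1$ and fix $\eta,\alpha\in(0,1)$.*

*(i) We have $\mathrm{pr}(i\in\check J)\to1$, uniformly over $\mathbf m\in\Theta_{n-d}$, $\tau>0$ and $i$ such that $|m_i|\ge(1+\eta)\tau\lambda$.*

*(ii) Let $\tilde J$ be any selection rule such that $\mathrm{pr}\{\tilde J\not\subset J(\mathbf m)\}\le\alpha$ for all $\mathbf m\in\Theta_{n-d}$ and $\tau>0$. Then there exist $\mathbf m\in\Theta_{n-d}$, $\tau$ and $i$ with $|m_i|\ge(1-\eta)\tau\lambda$ and $\mathrm{pr}(i\in\tilde J)\le\alpha+o(1)$.*

When $\log d\sim\log n$, the classical threshold $\tau\sqrt{2\log n}$ is thus replaced by $\tau\sqrt{2\log n+4\pi n^2/d^2}$.

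## 3. Comparison with other results

### 3.1. Penalised criteria and threshold estimators

When $\tau$ is known, the minimax quadratic risk for $k=o(n)$ is equivalent to $2\tau^2k\log(n/k)$ [13]. Adaptation with exact constants is obtained in [1, 17, 23].

When $\tau$ is unknown, Huet [16] bounds the Kullback loss on a set of large probability, with a leading constant greater than 2. Baraud, Giraud and Huet [3] treat general collections of models under both losses. Their quadratic bounds have the usual order, up to constants, when the dimensions and weights of the models are at most a fixed fraction of $n$. Rates for Bayesian procedures with $k=o(n)$ are given in [2]. Thresholds based on the median of the $|X_i|$'s, such as Lenth's [21], can be arbitrarily large once $k>n/2$.

Verzelen [24] proved that joint adaptation to the variance and the sparsity is impossible in ultra-high dimensional regression. For a linear functional in our model, an impossibility result at $k=n$ is given in [10]. To our knowledge, neither the location of the transition in the present model nor the prices (2) were known.

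### 3.2. Estimators of the variance

The minimax rate for $\tau^2$ was found by Comminges, Collier, Ndaoud and Tsybakov [11] when $k/n$ is below a small constant; see also [9]. Kotekal and Gao [20] extended it to all $k<n/2$, allowing an unknown null location. Theorem 2.1 covers the range $n/2\le k\le n-\sqrt n$ and locates the point where consistency fails.

A minority of null components is allowed in [8], for estimating a location under one-sided contamination. The boundaries $n/\log n$ and $n/\sqrt{\log n}$ of [22] concern a different question, the number of *non zero* components under which an oracle multiple testing procedure can be mimicked.

The estimator $\hat\tau$ is a neighbourhood procedure in the sense of Donoho [12]. The closest method to ours is that of Donoho and Reeves [14]. They estimate the largest Gaussian component of the data in order to reach the Bayes risk for a fixed sparse prior when the noise level is unknown. Kim and Sen [19] obtain rates for that estimator under a compact support condition, or under moment and Fourier conditions. These works use a Kolmogorov–Smirnov band. The band (3) is narrower near the origin, and this is what yields $\log d$ in (1).

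Several other tools are borrowed. Band-limited kernels are used for counting zeros in [9, 18]. Lower bounds obtained by matching characteristic functions appear in [7, 11, 20]. The estimator $\mathbf m^B$ is a regularised Bayes rule as in [17]. The rule $\hat J$ is of Benjamini–Hochberg type [1, 4], and we analyse it by a leave-one-out argument as in [5]. The test function in Lemma 5.2 is Huber's [15].

### 3.3. Practical issues

For fixed $s$, condition (3) amounts to finitely many linear constraints on $G$. The feasible values of $s$ form an interval, so $\hat\tau$ can be approximated by bisection and linear programming.

Our results are asymptotic and the convergence is logarithmic. For $n=10^6$ the critical proportion $\sqrt{2\pi/\log n}$ is still $0.67$. We have not calibrated $a$, $\rho$ and $\gamma$ for small samples. For $d=O(\sqrt n)$ we show that the prices tend to infinity, but we do not give their equivalents.

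## 4. Proof of Theorem 2.1

In all the proofs $n$ is large. The letters $C,c$ denote positive constants that may change from line to line, and that depend only on parameters declared fixed. We write $p=d/n$.

The method commutes with a change of scale, so we take $\tau=1$ in the upper bounds. Let $P$ be the measure with density $f(x)=n^{-1}\sum_i\phi(x-m_i)$, and let $W_n(x)=n^{-1}\sum_i\varepsilon_i\mathbb 1_{X_i>x}$. Note that $\mathrm EW_n(x)=f(x)$. Let $\Omega$ be the event on which

$$\sup_{x\ge0}\left|\sqrt{P_n[x]}-\sqrt{P[x]}\right|\le a,\qquad\sup_x|W_n(x)-f(x)|\le4a,\qquad\big|\|\varepsilon\|_n^2-1\big|\le a.\tag{4}$$

By Lemma 8.1, $\mathrm{pr}(\Omega^c)\le e^{-c\log^2n}$. In the upper bounds we write

$$s=\hat\tau,\qquad\delta=s^2-1,\qquad\hat P=P_{\hat G,s},\qquad q=\sqrt{2\pi}\,s\hat f(0)=\int e^{-\mu^2/(2s^2)}\,d\hat G(\mu)\in[0,1].$$

**Proposition 4.1.** *On $\Omega$ we have $\delta\ge0$. If moreover $\mathbf m\in\Theta_{n-d}$ with $d\ge\sqrt n$, then on $\Omega$*

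$$\delta\le\left(1+C\frac{\log\log n}{\log n}\right)\Delta(d)\,\min\left\{1,\ q+Cp^{1/3}+\frac1{\log n}\right\}^2 .$$

**Proposition 4.2.** *Fix $\eta\in(0,1)$. Assume that $d\ge\sqrt n$ and $p\to0$, and put $\delta_0=(1-\eta)\Delta(d)$. There exist probability measures $G_0,G_1$ such that:*

*(a) $G_0(\{0\})\ge1-Cp^4$ and $G_1(\{0\})\ge(1+c)p$;*

*(b) the total variation distance between $G_1$ and $\mathcal N(0,\delta_0)$ tends to 0;*

*(c) the densities $f_0=G_0*\phi_{\sqrt{1+\delta_0}}$ and $f_1=G_1*\phi$ satisfy $n\int(f_1-f_0)^2/f_0\to0$.*

The second proposition provides two Bayesian models. Let $k_0=\lceil np^3\rceil$.

- Under $\mathbf P_0$, we have $\tau^2=1+\delta_0$, and $\mathbf m$ has the law $G_0^{\otimes n}$ conditioned on $\Theta_{k_0}$.
- Under $\mathbf P_1$, we have $\tau^2=1$, and $\mathbf m$ has the law $G_1^{\otimes n}$ conditioned on $\Theta_{n-d}$.

By (a) and the inequalities of Markov and Chebyshev, both conditioning events have probability tending to 1. By (c), the chi-square divergence between $f_1^{\otimes n}$ and $f_0^{\otimes n}$ tends to 0. Hence

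$$\text{the laws of }\mathbf X\text{ under }\mathbf P_0\text{ and }\mathbf P_1\text{ are at total variation distance }o(1).\tag{5}$$

We now deduce the theorem. Part (i) follows from Proposition 4.1.

For the upper bound in (ii), take $\tilde\tau^2=\hat\tau^2/\sqrt{1+\Delta}$. On $\Omega$ its loss is at most $(1/2+o(1))\log(1+\Delta)$. The contribution of $\Omega^c$ is negligible by Lemma 8.2, because $\Delta\ge1/\log n$.

For the lower bound, any estimator satisfies

$$|\log\{\tilde\tau^2/(1+\delta_0)\}|+|\log\tilde\tau^2|\ge\log(1+\delta_0)\ge(1-\eta)\log(1+\Delta).$$

Since $\Theta_{k_0}\subset\Theta_{n-d}$, it follows from (5) that its maximal risk is at least $(1/2-o(1))(1-\eta)\log(1+\Delta)$. We then let $\eta\to0$.

In (iii), sufficiency follows from (i). Suppose that $d\le bn/\sqrt{\log n}$ along a subsequence, for some $b>0$. We apply (5) with $\lceil bn/\sqrt{\log n}\rceil$ in place of $d$. Then $\delta_0$ has a positive limit, which excludes consistency. $\square$

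### 4.1. Proof of Proposition 4.1

We work on $\Omega$. The symmetrised empirical distribution of the $m_i$'s, with scale 1, fits the data. Hence $s\ge1$. Moreover $|\sqrt{P[x]}-\sqrt{\hat P[x]}|\le2a$ and $\hat P[x]\le x/s$, so that

$$|P[x]-\hat P[x]|\le\min\left\{4a,\ 4a\sqrt{x/s}+4a^2\right\},\qquad|P_n[x]-\hat P[x]|\le2a.\tag{6}$$

Let $h$ be an even $C^1$ function that vanishes at infinity and has an integrable derivative. For every finite measure $P'$, Fubini's theorem gives

$$\int h\,dP'=-\int_0^\infty h'(x)P'[x]\,dx.\tag{7}$$

Put $y=\sqrt{\delta/\Delta}$. We may assume that $y\ge\max\{p^{1/3},1/\log n\}$, since otherwise there is nothing to prove. The proof has two steps.

**First step.** Let $T^2=\log d-10\log\log n$, and

$$F(x)=\int_{-1}^1(1-|t|)\cos(Ttx)\,dt=\left\{\frac{\sin(Tx/2)}{Tx/2}\right\}^2,\qquad h(x)=\int_{-1}^1(1-|t|)e^{T^2t^2/2}\cos(Ttx)\,dt .$$

Then $h*\phi=F$, $F\ge0$, $F(0)=1$ and $\int F=2\pi/T$.

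We have $h'(x)=-T\int_{-1}^1v(t)\sin(Ttx)\,dt$, where $v(t)=t(1-|t|)e^{T^2t^2/2}$. The function $v$ vanishes at $\pm1$, its derivative is Lipschitz, and $|v'|+|v''|\le CT^4e^{T^2/2}$. Integrating by parts twice when $|x|\ge1$, we get

$$|h'(x)|\le CT^3e^{T^2/2}/(1+x^2).$$

Since $y\ge1/\log n$, we have $1/s\le1/(y\sqrt\Delta)\le p(\log n)^{3/2}$. Therefore $a/\sqrt s+a^2\le2p(\log n)^2/\sqrt d$. As $e^{T^2/2}=\sqrt d\,(\log n)^{-5}$, equations (6) and (7) give

$$\left|\int h\,dP-\int h\,d\hat P\right|\le CT^3e^{T^2/2}\left(\frac a{\sqrt s}+a^2\right)\le\frac{Cp}{\log n}.\tag{8}$$

**Second step.** On the one hand, $\int h\,dP=n^{-1}\sum_iF(m_i)\ge p$. On the other hand, $\int h\,d\hat P=\int Fg$, where $g=\hat G*\phi_{\sqrt\delta}$. The function $t\mapsto e^{-t^2/2}$ is 1-Lipschitz and $\delta\le s^2$, so

$$\sqrt{2\pi\delta}\,g(x)\le\min\{1,q+|x|/\sqrt\delta\}\le\min\{1,q+(|x|/\sqrt\delta)^{1/2}\}.$$

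Using $\int F(x)|x|^{1/2}dx=CT^{-3/2}$ and (8), we obtain

$$p\left(1-\frac C{\log n}\right)\le\frac{\sqrt{2\pi}}{T\sqrt\delta}\min\left\{1,\ q+C(T\sqrt\delta)^{-1/2}\right\}.$$

Now $T\sqrt\delta=\sqrt{2\pi}\,yT/(p\sqrt{\log d})\ge y/p\ge p^{-2/3}$. It follows that

$$y\le\left(1+\frac C{\log n}\right)\frac{\sqrt{\log d}}T\min\{1,q+Cp^{1/3}\}.$$

This is the required bound, because $\sqrt{\log d}/T\le1+C\log\log n/\log n$. $\square$

### 4.2. Proof of Proposition 4.2

Fix $\theta\in(0,1)$ such that $1-\theta>(1+2\theta)\sqrt{1-\eta}$. Put $L=\sqrt{\log d}$, $B=\theta L$ and $\omega=(1+2\theta)L$, and define

$$w(x)=w_0\left\{\frac{\sin(Bx/4)}{Bx/4}\right\}^4,\qquad w_0=\frac{1-\theta}{\sqrt{2\pi\delta_0}}=\frac{(1-\theta)pL}{2\pi\sqrt{1-\eta}}.$$

Note that $B^2\delta_0=2\pi\theta^2(1-\eta)/p^2$.

**First step: the construction.** Let $H$ have the density $\frac32\delta_0^{-1/2}(1+|x|/\sqrt{\delta_0})^{-4}$. Set

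$$G_0=(1-\nu)D_0+\nu H,\qquad\nu=C_1p^4,\qquad g=G_0*\phi_{\sqrt{\delta_0}}.$$

We claim that $w\le g$ if the constant $C_1$ is large enough. For $|x|\le\theta\sqrt{\delta_0}$,

$$g(x)\ge(1-\nu)e^{-\theta^2/2}/\sqrt{2\pi\delta_0}\ge w_0\ge w(x).$$

For $|x|>\theta\sqrt{\delta_0}$,

$$w(x)\le\frac{256\,w_0}{B^4x^4}\le Cp^4\delta_0^{-1/2}(1+|x|/\sqrt{\delta_0})^{-4}\le Cp^4\,(H*\phi_{\sqrt{\delta_0}})(x),$$

where the constants do not depend on $C_1$. This proves the claim.

We may therefore define the positive measure

$$G_1=(g-w)\,dx+\frac{2\pi}\omega\sum_{j\in\mathbb Z}w\Big(\frac{2\pi j}\omega\Big)D_{2\pi j/\omega}.$$

The Fourier transform $\mathcal Fw$ is supported in $[-B,B]$. By Poisson's summation formula, the signed measure $\zeta=G_1-g\,dx$ satisfies

$$\mathcal F\zeta(t)=\sum_{l\ne0}\mathcal Fw(t-l\omega),\tag{9}$$

which vanishes for $|t|\le\omega-B=(1+\theta)L$. In particular $G_1$ has mass 1.

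Its atom at zero is $2\pi w_0/\omega=p(1-\theta)/\{(1+2\theta)\sqrt{1-\eta}\}$, which gives (a). Its distance to $\mathcal N(0,\delta_0)$ is at most $\nu+2\int w\le\nu+Cw_0/B\le Cp$, which gives (b).

**Second step: the divergence.** For $r\le2$ we have $|(\mathcal Fw)^{(r)}|\le\int|x|^rw\le Cw_0$. The terms of (9) have disjoint supports, so the same bounds hold for $\mathcal F\zeta$. Since $f_1-f_0=\zeta*\phi$, Plancherel's formula gives

$$\int(1+x^4)(f_1-f_0)^2\,dx\le Cw_0^2\int_{|t|\ge(1+\theta)L}(1+t^4)e^{-t^2}dt\le Cw_0^2\,d^{-1-2\theta}.$$

Next, $\int_{x-1}^{x+1}\sin^4(Bt/4)\,dt\ge c$ for all $x$, and hence

$$f_0(x)\ge(w*\phi)(x)\ge\phi(1)\int_{x-1}^{x+1}w\ge\frac{c\,w_0}{B^4(1+x^4)}.$$

As $nw_0\le CdL$, we conclude that $n\int(f_1-f_0)^2/f_0\le CL^5d^{-2\theta}\to0$. $\square$

## 5. Proof of Theorem 2.2

We use two lemmas, proved in Sections 5.2 and 5.3. Let $r(z)=\mathrm E(|Z|-z)_+^2$ for $z\ge0$, and note that

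$$r(z)=2\int_0^\infty t^2\phi(t+z)\,dt\le e^{-z^2/2}.$$

**Lemma 5.1.** *On $\Omega$, $\ \|\mathbf m^B-\mathbf m\|_n^2\le u+\delta(1-u)+s^2/\log n$.*

**Lemma 5.2.** *For every Lipschitz function $\chi$ with compact support,*

$$\frac{1-u}{s^2}\ge\int(2\chi'-\chi^2)\,d\hat P-\frac\rho s\int\chi^2.\tag{10}$$

*Moreover, for every $z\ge0$,*

$$u\le q\,r(z)+(1-q)(1+z^2)+C(1+z^3)\sqrt\rho.\tag{11}$$

### 5.1. The three regimes

By construction, $\|\hat{\mathbf m}-\mathbf m^B\|_n^2\le\gamma s^2$ and $\hat\sigma^2=(1+\delta)(1+u)\{1+O(\gamma)\}$. Write $\mathcal K$ for the Kullback loss of $(\hat{\mathbf m},\hat\sigma^2)$. Lemma 5.1 shows that on $\Omega$

$$\|\hat{\mathbf m}-\mathbf m\|_n^2\le u+\delta(1-u)+C\sqrt\gamma\,s^2,\qquad\frac2n\mathcal K\le\Lambda(\delta,u)+C\sqrt\gamma,\tag{12}$$

where

$$\Lambda(\delta,u)=\log(1+\delta)+\log(1+u)-\frac{2u}{1+u}\,\frac\delta{1+\delta}.$$

It suffices to prove the bounds along any sequence of triples $(n,k,\mathbf m)$ with $n\to\infty$, and we may pass to subsequences. We thus assume that $k/n\to\kappa\in[0,1]$. By Lemmas 8.2 and 8.3, the contribution of $\Omega^c$ is negligible. All the $o(1)$ terms below are uniform on $\Omega$.

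**First case: $\kappa=1$.** Let $d=n-k$ and $M=\max\{1,\Delta(d)\}$. Lemma 8.3, applied with $G=0$, gives $Q(n,k)\sim n$ and $R(n,k)\sim(n/2)\log2$. Since $u+\delta(1-u)\le\max\{1,\delta\}$, the quadratic bound follows from (12) and Proposition 4.1.

For the Kullback loss we need to know that $\delta$ and $u$ cannot both be large. Every limit point $(q_0,u_0)$ of $(q,u)$ satisfies $u_0^2\le1-q_0^2$, by (11) and Lemma 8.4(i). Hence $q^2\le1-u^2+o(1)$. As $p\to0$, Proposition 4.1 yields

$$\delta\le M(1-u^2+\eta_n)$$

for some positive sequence $\eta_n\to0$.

Put $u'=\{(u^2-\eta_n)_+\}^{1/2}$. Then $\delta\le M(1+\eta_n)(1-u'^2)$ and $|u-u'|\le\sqrt{\eta_n}$. Since $|\partial\Lambda/\partial u|\le3$, Lemma 8.4(ii) gives

$$\Lambda(\delta,u)\le\log\{1+M(1+\eta_n)\}+3\sqrt{\eta_n}=\log(1+M)+o(1).$$

Together with (12), this is the required bound.

**Second case: $0<\kappa<1$.** Here $\delta\le C/\log n$ by Proposition 4.1. We may assume that the symmetrised empirical distribution of the $m_i$'s converges vaguely to some $G\in\mathcal G$. Then $G(\{0\})\ge1-\kappa$. Let $f_G=G*\phi$ and $I(G)=\int(f_G')^2/f_G$.

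Let $\chi$ be odd and smooth with compact support. The function $2\chi'-\chi^2$ is even, so (10), (6) and (7) give

$$1-u\ge\int(2\chi'-\chi^2)f_G-o(1)=I(G)-\int\Big(\chi+\frac{f_G'}{f_G}\Big)^2f_G-o(1).$$

The function $f_G'/f_G$ is odd and belongs to $L^2(f_G)$. The last integral can therefore be made arbitrarily small, and $u\le1-I(G)+o(1)$. By (12),

$$\|\hat{\mathbf m}-\mathbf m\|_n^2\le1-I(G)+o(1),\qquad\frac2n\mathcal K\le\log\{2-I(G)\}+o(1).$$

Lemma 8.3(iii) concludes this case.

**Third case: $\kappa=0$.** Let $\ell=2k\log(n/k)$ and $S=J(\mathbf m)$. We have $k=o(\ell)$, $\ell=o(n)$ and $\ell\to\infty$, and again $\delta\le C/\log n$. By Lemma 8.3(ii), it suffices to prove that

$$\mathrm E\big(\|\hat{\mathbf m}-\mathbf m\|^2\mathbb 1_\Omega\big)\le(1+o(1))\,\ell,\qquad\mathrm E(\mathcal K\mathbb 1_\Omega)\le(1+o(1))\,\ell/2.\tag{13}$$

*The shrinkage estimator.* The densities $f$ and $\hat f$ are 1-Lipschitz. Applying (6) at $x=\sqrt a$ gives $\hat f(0)\ge f(0)-3\sqrt a$, and hence $q\ge1-k/n-8\sqrt a$. Inequality (11) with $z^2=2\log(n/k)$ then gives $u\le(\ell+2k)/n+1/\log n$. With Lemma 5.1 we get, on $\Omega$,

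$$\|\mathbf m^B-\mathbf m\|_n^2\le\beta,\qquad0\le\sigma_B^2-1\le\beta,\qquad\text{where }\ \beta=\frac{\ell+2k}n+\frac C{\log n}.\tag{14}$$

*The threshold estimator.* For each $\eta>0$ we have $\mathrm E(Z^2\mathbb 1_{|Z|\ge t})\le C_\eta e^{-t^2/(2+2\eta)}$. Hence $t_j^2\le2(1+\eta)\log(n/j)+C'_\eta$, and $\sum_{j\le k}t_j^2\le(1+o(1))\ell$.

An unselected observation of rank $j$ is smaller than $st_j$ in absolute value. Therefore $\|\mathbf X_{S\setminus\hat J}\|^2\le s^2\sum_{j\le k}t_j^2$. Note also that $n\beta=(1+o(1))\ell$ whenever $\beta>\gamma$. We can thus choose a deterministic $\ell'=(1+o(1))\ell$ such that $\|\mathbf X_{S\setminus\hat J}\|^2\le\ell'$ on $\Omega$, and such that $n\beta\le\ell'$ if $\beta>\gamma$.

Let $J^*$ and $k^*$ be defined as $\hat J$ and $\hat k$, with 1 in place of $\hat\tau$. On $\Omega$ we have $\hat J\subset J^*$. Put $V=\|\varepsilon_{J^*\setminus S}\|^2$. We claim that $\mathrm EV\le Ck$.

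For $i\notin S$, let $k_i^*\ge\max\{1,k^*\}$ be the value of $k^*$ when $X_i$ is replaced by $+\infty$. It is independent of $\varepsilon_i$, and $i\in J^*$ implies $|\varepsilon_i|\ge t_{k_i^*}$. So

$$\mathrm E(\varepsilon_i^2\mathbb 1_{i\in J^*})\le\mathrm Ek_i^*/(2n).$$

If $k_i^*=j$, at least $j-k-1$ of the $|\varepsilon_l|$'s are at least $t_j$. The number of such indices is binomial with mean at most $j/2$, because $t_j>1$. For $j\ge4(k+1)$, this event has probability at most $e^{-cj}$. Hence $\mathrm Ek_i^*\le Ck$, and the claim follows.

Let $U=(\sqrt{\ell'}+\|\varepsilon_S\|)^2+V$, so that $\mathrm EU=(1+o(1))\ell$. We have

$$\|\mathbf m^T-\mathbf m\|^2=\|\varepsilon_S-\mathbf X_{S\setminus\hat J}\|^2+\|\varepsilon_{\hat J\setminus S}\|^2,\qquad n\sigma_T^2=\|\varepsilon\|^2-\|\varepsilon_S\|^2-\|\varepsilon_{\hat J\setminus S}\|^2+\|\mathbf X_{S\setminus\hat J}\|^2 .$$

Consequently, on $\Omega$,

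$$\|\mathbf m^T-\mathbf m\|^2\le U,\qquad|\sigma_T^2-1|\le\big|\|\varepsilon\|_n^2-1\big|+U/n.\tag{15}$$

*The projections.* The bounds (15) also hold for $(\hat{\mathbf m},\hat\sigma^2)$. If $\beta\le\gamma$, then by (14) the vector $\mathbf m$ and the number 1 belong to the convex sets onto which we project, and the projections reduce the errors. If $\beta>\gamma$, each projection lies on the segment joining the two estimators, and we use (14) with $n\beta\le U$.

This gives the first part of (13). For the second, we have $\hat\sigma^2\ge1-\gamma\ge1/2$ on $\Omega$, and $\log v-1+1/v\le(v-1)^2/v$ for $v>0$. Hence

$$\mathcal K\le\frac U{2(1-\gamma)}+2n\big(\|\varepsilon\|_n^2-1\big)^2+\frac{2U^2}n .$$

The second term has expectation 4. On $\Omega$ we have $\|\varepsilon_S\|^2+V\le2n$, so that $U^2\le C\ell^2+Cn(\|\varepsilon_S\|^2+V)$. The third term thus contributes at most $C\ell^2/n+Ck=o(\ell)$. This proves (13) and the theorem. $\square$

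### 5.2. Proof of Lemma 5.1

The function $\bar f(x)=s\hat f(sx)$ is a mixture of translates of $\phi$ with mass at most 1. Its derivatives of order at most 3 vanish at infinity, and are bounded in $L^1$ and $L^\infty$ by absolute constants. Since $s\psi(sx)=\bar f'(x)/\{\bar f(x)+\rho\}$, we have

$$\|\psi\|_\infty\le\frac C{s\rho},\qquad\|\psi'\|_1\le\frac C{s\rho^2},\qquad\|\psi''\|_1+\|(\psi^2)'\|_1\le\frac C{s^2\rho^3}.\tag{16}$$

The function $\psi$ is odd, and $\psi$ and $\psi'$ vanish at infinity. Expanding the square,

$$\|\mathbf m^B-\mathbf m\|_n^2=\|\varepsilon\|_n^2+2s^2\int\psi'(x)W_n(x)\,dx+s^4\int\psi^2\,dP_n .$$

By (4) we may replace $W_n$ by $f$. By (6) and (7), applied to the even functions $\psi'$ and $\psi^2$, we may then replace $P$ and $P_n$ by $\hat P$. By (16), the total error is at most $Cs^2a/\rho^3$. Finally,

$$s^2\int\psi'\hat f=-s^2\int\psi\hat f'=-(1-u),\qquad s^2\int\psi^2\hat f\le1-u .$$

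The loss is therefore at most $1+(s^2-2)(1-u)+Cs^2a/\rho^3$. This proves the lemma, since $1+(s^2-2)(1-u)=u+\delta(1-u)$ and $a/\rho^3=n^{-1/8}\log n$. $\square$

### 5.3. Proof of Lemma 5.2

Inequality (10) follows by integrating

$$(\hat f')^2/(\hat f+\rho/s)\ge-2\chi\hat f'-\chi^2(\hat f+\rho/s).$$

The quantities $u$ and $q$ are unchanged when $(\hat G,s)$ is rescaled, so we prove (11) with $s=1$. By the symmetry of $\hat G$,

$$\hat f(x)=\phi(x)\int\cosh(\mu x)e^{-\mu^2/2}\,d\hat G(\mu)\ge q\phi(x).$$

Let $\chi$ be odd, equal to $x$ on $[0,z]$, decreasing linearly to 0 on $[z,z+\rho^{-1/2}]$, and zero afterwards. Then $\rho\int\chi^2\le C(1+z^3)\sqrt\rho$, and almost everywhere

$$2\chi'-\chi^2\ge(2+z^2-x^2)\mathbb 1_{|x|\le z}-z^2-2z\sqrt\rho .$$

Stein's identity gives $r(z)=1-2\,\mathrm{pr}(|Z|\le z)+\mathrm E\min\{Z^2,z^2\}$, that is,

$$\mathrm E\{(2+z^2-Z^2)\mathbb 1_{|Z|\le z}\}=1+z^2-r(z).$$

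Thus (10) yields $1-u\ge q\{1+z^2-r(z)\}-z^2-C(1+z^3)\sqrt\rho$, which is (11). $\square$

## 6. Proof of Theorem 2.3 and Corollary 2.4

The upper bounds follow from Theorem 2.2, because $\Delta$ is decreasing. Both prices are at least 1, so for the lower bounds we may assume that $\Delta\ge1$. Then $p\to0$, and we use the models $\mathbf P_0$ and $\mathbf P_1$ of Section 4, with $\eta$ fixed.

By (13) and Lemma 8.2, $Q(n,k_0)$ and $R(n,k_0)$ are at most $Ck_0\log n$. Since $d/\sqrt n\to\infty$,

$$\Delta k_0\log n\le C(np+n^2/d^2)=o(n).\tag{17}$$

Consider an estimator, and let $\Gamma$ be its maximal risk ratio in the definition of the price. We may assume that $\Gamma\le\Delta$, since $\log_2(1+\Delta)\le\Delta$.

**The quadratic risk.** By (17), $\|\tilde{\mathbf m}-\mathbf m\|_n^2=o_P(\delta_0)$ under $\mathbf P_0$. Fix $A>0$, and let $\mathcal T$ truncate each component at $\pm A\sqrt{\delta_0}$. This map is 1-Lipschitz. Under $\mathbf P_0$,

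$$\|\mathcal T\tilde{\mathbf m}\|_n\le\|\tilde{\mathbf m}-\mathbf m\|_n+A\sqrt{\delta_0k_0/n}=o_P(\sqrt{\delta_0}).$$

The left-hand side depends only on $\mathbf X$. By (5), it is also $o_P(\sqrt{\delta_0})$ under $\mathbf P_1$.

Under $\mathbf P_1$, Proposition 4.2(b) and Chebyshev's inequality show that $\|\mathcal T\mathbf m\|_n^2/\delta_0\to\mathrm E\min\{Z^2,A^2\}$ in probability. Now $\|\tilde{\mathbf m}-\mathbf m\|_n\ge\|\mathcal T\mathbf m\|_n-\|\mathcal T\tilde{\mathbf m}\|_n$, and $A$ is arbitrary. Hence

$$\|\tilde{\mathbf m}-\mathbf m\|_n^2\ge(1-o_P(1))\,\delta_0\qquad\text{under }\mathbf P_1.\tag{18}$$

As $Q(n,n-d)\le n$, we get $\Gamma\ge(1-o(1))(1-\eta)\Delta$.

**The Kullback risk.** Put $v=\tilde\sigma^2/(1+\delta_0)$. Under $\mathbf P_0$,

$$\frac2n\mathcal K=\Big(\log v-1+\frac1v\Big)+\frac{\|\tilde{\mathbf m}-\mathbf m\|_n^2}{\tilde\sigma^2}.$$

Both terms are non negative, and by (17) their sum tends to 0 in mean. So $v\to1$ in probability, and $\|\tilde{\mathbf m}-\mathbf m\|_n^2=o_P(\delta_0)$. The previous argument gives (18) again, and (5) shows that $v\to1$ under $\mathbf P_1$. Under $\mathbf P_1$, therefore,

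$$\frac2n\mathcal K=\log\tilde\sigma^2-1+\frac{1+\|\tilde{\mathbf m}-\mathbf m\|_n^2}{\tilde\sigma^2}\ge\log(1+\delta_0)-o_P(1).$$

As $R(n,n-d)\le(n/2)\log2$, we get $\Gamma\ge(1-o(1))(1-\eta)\log_2(1+\Delta)$. Letting $\eta\to0$ proves the theorem.

**The corollary.** If $d\sim bn/\sqrt{\log n}$ with $b>0$, then $\Delta\to2\pi/b^2$. Parts (i) and (ii) follow from (2) and the monotonicity of the prices in $d$.

The upper bound in (iii) follows from Theorem 2.2. For the lower bound, consider an estimator with maximal risk at most $n\log\Delta$. Since $\log v+1/v\ge1/(2v)$, we have $\mathrm E(1/v)\le4\log\Delta+2$ under $\mathbf P_0$. So $v\ge(\log\Delta)^{-2}$ with probability tending to 1 under $\mathbf P_0$, and by (5) also under $\mathbf P_1$. On this event, the loss under $\mathbf P_1$ satisfies

$$2\mathcal K/n\ge\log(1+\delta_0)-2\log\log\Delta-1\sim\log\Delta.\qquad\square$$

## 7. Proof of Theorem 2.5

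On $\Omega$ we have $\hat\tau\ge\tau$. The probability of a false selection is thus at most $\mathrm{pr}(\Omega^c)+n\,\mathrm{pr}(|Z|>\sqrt{2\log n})$, which tends to 0. Part (i) holds because $\hat\tau\sqrt{2\log n}\le(1+o(1))\tau\lambda$ on $\Omega$, and $\lambda\to\infty$.

For (ii), put $\eta'=\eta/3$. Along subsequences, either $p\to0$ or $p$ is bounded away from 0. In the first case we take $\delta_0,G_0,G_1$ from Proposition 4.2, with $\eta'$ in place of $\eta$. In the second case $\Delta\to0$, and we take $\delta_0=0$ and $G_0=G_1=D_0$. Let

$$b=(1-\eta')\sqrt{2\log n},\qquad\mu=b\sqrt{1+\delta_0}.$$

Take $\tau=1$ and draw $\mathbf m$ from $G_1^{\otimes n}$. Choose an index $i_0$ uniformly, and replace $m_{i_0}$ by an independent $\mathcal N(\mu,\delta_0)$ variable. With probability tending to 1, we have $\mathbf m\in\Theta_{n-d}$ and $|m_{i_0}|\ge(1-\eta)\lambda$. It is therefore enough to show that $\mathrm{pr}(i_0\in\tilde J)\le\alpha+o(1)$ in this model.

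Given $i_0$, the variable $X_{i_0}$ is $\mathcal N(\mu,1+\delta_0)$ and the other observations have density $f_1$. By Proposition 4.2(c), we may replace $f_1$ by $f_0$ at a cost $o(1)$.

Let $\mathrm E_0$ refer to the model $\mathbf m\sim G_0^{\otimes n}$, $\tau^2=1+\delta_0$, and let $Y_i=e^{b\varepsilon_i-b^2/2}$. A change of measure gives

$$\mathrm{pr}(i_0\in\tilde J)=\frac1n\sum_i\frac{\mathrm E_0\big(Y_i\mathbb 1_{m_i=0}\mathbb 1_{i\in\tilde J}\big)}{G_0(\{0\})}+o(1)\le\frac{\mathrm E_0\big(\bar Y\,\mathbb 1_{\tilde J\not\subset J(\mathbf m)}\big)}{G_0(\{0\})}+o(1),$$

where $\bar Y=n^{-1}\sum_iY_i$.

We have $\bar Y\to1$ in $L^1$. Indeed, fix $A>0$. The terms with $\varepsilon_i>b+A$ contribute $\mathrm{pr}(Z>A)$ to the mean, which is small for large $A$. The remaining part has variance at most $n^{-1}e^{b^2/2+Ab}$, which tends to 0.

Finally $G_0(\{0\})\to1$, and $\mathbf m\in\Theta_{n-d}$ with probability tending to 1 under $G_0^{\otimes n}$. The right-hand side is thus at most $\alpha+o(1)$. $\square$

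## 8. Useful lemmas

Throughout this section $\tau=1$.

**Lemma 8.1.** *For $n$ large enough and all $\mathbf m\in\mathbb R^n$, $\ \mathrm{pr}(\Omega^c)\le e^{-c\log^2n}$.*

*Proof.* Let $N$ be a sum of independent Bernoulli variables with mean $\mu$. Chernoff's bound and the inequality $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$ give

$$\mathrm{pr}(|\sqrt N-\sqrt\mu|\ge t)\le2e^{-t^2}.$$

Apply this with $t=\log n-1$ to $nP_n[x_j]$, where $P[x_j]=j/n$. Between two consecutive $x_j$'s, $\sqrt{P[x]}$ varies by at most $n^{-1/2}$. By monotonicity, the first condition of (4) fails with probability at most $2ne^{-(\log n-1)^2}$.

For the second condition, split each $\varepsilon_i$ into its positive and negative parts. Each of the two resulting processes is monotone in $x$, and has a continuous mean bounded by 1. Choose at most $n+1$ points of $[-\infty,\infty]$ between which this mean varies by at most $1/n$. At each point we have an average of independent, uniformly sub-Gaussian variables, so a deviation larger than $a$ has probability at most $2e^{-cna^2}$. Outside these events, the supremum is at most $2(a+1/n)\le4a$.

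The third condition is the usual chi-square deviation bound. $\square$

**Lemma 8.2.** *Fitting pairs exist almost surely. Moreover, let $\mathbf m$ have at least $\sqrt n$ zeros, and let $Y$ be one of $\|\hat{\mathbf m}-\mathbf m\|^2$, $\mathcal K_{(\mathbf m,1)}(\hat{\mathbf m},\hat\sigma^2)$ and $|\log\hat\tau^2|$. Then $\mathrm E(Y\mathbb 1_{\Omega^c})\le1/n$ for $n$ large enough, uniformly in $\mathbf m$.*

*Proof.* Let $\xi$ be the smallest length of a closed interval containing 20 of the $|X_i|$'s. These variables have densities bounded by 1, so $\mathrm{pr}(\xi\le y)\le n^{20}y^{19}$.

Let $G$ be the symmetrised empirical distribution of the $X_i$'s, and let $x\ge0$. At most 19 indices satisfy $\big||X_i|-x\big|\le\xi/3$. For each other index, the contributions to $nP_{G,\xi/n}[x]$ and to $nP_n[x]$ differ by at most $\mathrm{pr}(|Z|>n/3)\le1/n$. Hence

$$|P_{G,\xi/n}[x]-P_n[x]|\le20/n\le a^2,$$

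and $(G,\xi/n)$ fits. Thus $s\ge\xi/n$, and $\mathrm Es^{-8}\le n^C$.

At $x=\|\varepsilon\|$ we have $P_n[x]\ge n^{-1/2}\ge4a^2$. So $a^2\le\hat P[x]\le x/s$, and $s\le n\|\varepsilon\|$.

The first bound in (16) holds on the whole sample space, and gives $\|\hat{\mathbf m}-\mathbf m\|_n\le\|\varepsilon\|_n+Cs/\rho$. Also $s^2/2\le\hat\sigma^2\le3s^2$. Therefore $\mathrm EY^2\le n^C$ in the three cases. We conclude with the Cauchy–Schwarz inequality and Lemma 8.1. $\square$

The next lemma concerns a known variance. Its quadratic part is classical [13, 23]. We give a proof because the Kullback part requires lower bounds in probability. Recall that $I(G)$ is the Fisher information of $G*\phi$, and set $I(0)=0$.

**Lemma 8.3.** *Let $1\le k\le n$.*

*(i) We have $Q(n,k)\le n$ and $R(n,k)\le(n/2)\log2$.*

*(ii) If $k/n\to0$, then $Q(n,k)$ and $2R(n,k)$ are at least $(1-o(1))\,2k\log(n/k)$.*

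*(iii) Suppose that $k/n\to\kappa>0$, and let $G\in\mathcal G$ satisfy $G(\{0\})\ge1-\kappa$. Then*

$$\liminf Q(n,k)/n\ge1-I(G),\qquad\liminf2R(n,k)/n\ge\log\{2-I(G)\}.$$

*In particular, both risks are of order $n$.*

*Proof.* For (i), use the estimator $(\mathbf X,2)$.

For the lower bounds, consider a prior with posterior mean $\bar{\mathbf m}$. Let $\lambda_{\max}$ be the largest eigenvalue of the posterior covariance. Suppose that for some $v_n>0$,

$$\mathrm{pr}(\mathbf m\in\Theta_k)\to1,\qquad\|\mathbf m-\bar{\mathbf m}\|^2\ge(1-o_P(1))v_n,\qquad\mathrm E\lambda_{\max}=o(v_n).\tag{19}$$

Write an estimator as $\tilde{\mathbf m}=\bar{\mathbf m}+t\mathbf e$, where the scalar $t$ and the unit vector $\mathbf e$ depend on $\mathbf X$. Then

$$\|\mathbf m-\tilde{\mathbf m}\|^2\ge\|\mathbf m-\bar{\mathbf m}\|^2-\langle\mathbf m-\bar{\mathbf m},\mathbf e\rangle^2,$$

and the last term has expectation at most $\mathrm E\lambda_{\max}$. So $\|\mathbf m-\tilde{\mathbf m}\|^2\ge(1-o_P(1))v_n$, uniformly over estimators. The minimum of the Kullback loss over $\sigma^2$ is $(n/2)\log(1+\|\mathbf m-\tilde{\mathbf m}\|_n^2)$. Therefore

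$$Q(n,k)\ge(1-o(1))v_n,\qquad R(n,k)\ge(1-o(1))\frac n2\log(1+v_n/n).$$

It remains to check (19) for suitable priors. Fix $\eta\in(0,1)$, which we let tend to 0 at the end.

For (ii), form $k$ blocks of size $N=\lfloor n/k\rfloor$. In each block, independently, put the value $\mu=(1-\eta)\sqrt{2\log N}$ at a uniform position. All other components are zero.

In one block, let $\pi_i$ be the posterior probabilities of the positions, and let $i_0$ be the true position. Then

$$\pi_{i_0}\le\exp\{\mu(X_{i_0}-\max_{i\ne i_0}X_i)\}\to0$$

in probability. Hence $\mathrm E\sum_i\pi_i^2=\mathrm E\pi_{i_0}\to0$. The block contributes at least $\mu^2(1-\pi_{i_0})^2$ to $\|\mathbf m-\bar{\mathbf m}\|^2$, and the eigenvalues of its posterior covariance are at most $\mu^2\max_i\pi_i$. Summing over the blocks gives (19) with $v_n=k\mu^2$.

For (iii), draw the $m_i$'s independently from

$$G_\eta=\eta D_0+(1-\eta)\big\{G+(1-G(\mathbb R))\,\mathcal N(0,1/\eta)\big\}.$$

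Its atom at zero exceeds $1-\kappa$, which gives the first condition of (19). Fisher information is homogeneous and subadditive, so $I(G_\eta)\le I(G)+2\eta$.

Since $\mathrm E(\varepsilon_i\mid X_i)=-(f_{G_\eta}'/f_{G_\eta})(X_i)$, we have Brown's identity $\mathrm E(m_i-\bar m_i)^2=1-I(G_\eta)$ [6]. The law of large numbers gives the second condition with $v_n=n\{1-I(G_\eta)\}$; if this number is zero there is nothing to prove. Finally, $\lambda_{\max}=\max_i\mathrm{Var}(m_i\mid X_i)$ is a maximum of $n$ independent, identically distributed, integrable variables. Its expectation is therefore $o(n)$.

The last assertion follows by taking $G=(1-\kappa)D_0+\kappa\,\mathcal N(0,1)$, for which $I(G)\le1-\kappa/2$. $\square$

**Lemma 8.4.** *(i) For $0\le q\le1$,*

$$\inf_{z\ge0}\{q\,r(z)+(1-q)(1+z^2)\}\le\sqrt{1-q^2}.$$

*(ii) If $0\le u\le1$, $M\ge1$ and $0\le\delta\le M(1-u^2)$, then $\Lambda(\delta,u)\le\log(1+M)$.*

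*Proof.* (i) For $q\le0.8$, use $r(z)\le\mathrm E(|Z|-z)^2$ with $z=q\sqrt{2/\pi}$. This gives the bound $1-2q^2/\pi$, which is at most $\sqrt{1-q^2}$ as long as $q^2\le\pi-\pi^2/4=0.674\ldots$

For $0.8\le q\le0.98$, take $z=1$. We have $r(1)=4\,\mathrm{pr}(Z>1)-2\phi(1)<0.151$. At the two endpoints, the affine function $0.151q+2(1-q)$ is below $0.53$ and $0.19$. The concave function $\sqrt{1-q^2}$ is at least $0.6$ and $0.198$ there.

For $q=1-x$ with $0<x\le0.02$, take $z^2=2\log(1/x)$. This gives the bound $2x\{1+\log(1/x)\}$. The function $2\sqrt x\{1+\log(1/x)\}$ is increasing on $(0,0.02]$ and is below $1.39$ at $0.02$. On the other hand, $\sqrt{1-q^2}\ge\sqrt{1.98x}>1.4\sqrt x$.

For $q=1$, let $z\to\infty$.

(ii) The function $\Lambda$ is non decreasing in $\delta$, so we take $\delta=M(1-u^2)$. Since $M\ge1$,

$$\frac{1+\delta}{1+M}\le1-\frac{u^2}2,\qquad\frac\delta{1+\delta}\ge\frac{1-u^2}{2-u^2}.$$

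Put $y=u(1-u)(1+u/2)$, so that $1+y=(1+u)(1-u^2/2)$. Then

$$\Lambda(\delta,u)-\log(1+M)\le\log(1+y)-\frac{u(1-u)}{1-u^2/2}.$$

As $\log(1+y)\le y/\sqrt{1+y}$, it suffices to show that $(1+u/2)^2(1-u^2/2)\le1+u$. The left-hand side is at most $1+u+u^2/4-u^2/2$, which proves the claim. $\square$

## References

[1] F. Abramovich, Y. Benjamini, D.L. Donoho and I.M. Johnstone, Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **34** (2006) 584–653.

[2] R. Bandyopadhyay and M. Ghosh, Asymptotic minimax estimation of sparse normal means with unknown variances. arXiv:2607.29498 (2026).

[3] Y. Baraud, C. Giraud and S. Huet, Gaussian model selection with an unknown variance. *Ann. Statist.* **37** (2009) 630–672.

[4] Y. Benjamini and Y. Hochberg, Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Statist. Soc. B* **57** (1995) 289–300.

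[5] Y. Benjamini and D. Yekutieli, The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* **29** (2001) 1165–1188.

[6] L.D. Brown, Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** (1971) 855–903.

[7] T.T. Cai and J. Jin, Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38** (2010) 100–145.

[8] A. Carpentier, S. Delattre, E. Roquain and N. Verzelen, Estimating minimum effect with outlier selection. *Ann. Statist.* **49** (2021) 272–294.

[9] A. Carpentier and N. Verzelen, Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47** (2019) 93–126.

[10] O. Collier, L. Comminges, A.B. Tsybakov and N. Verzelen, Optimal adaptive estimation of linear functionals under sparsity. *Ann. Statist.* **46** (2018) 3130–3150.

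[11] L. Comminges, O. Collier, M. Ndaoud and A.B. Tsybakov, Adaptive robust estimation in sparse vector model. *Ann. Statist.* **49** (2021) 1347–1377.

[12] D.L. Donoho, One-sided inference about functionals of a density. *Ann. Statist.* **16** (1988) 1390–1420.

[13] D.L. Donoho, I.M. Johnstone, J.C. Hoch and A.S. Stern, Maximum entropy and the nearly black object. *J. R. Statist. Soc. B* **54** (1992) 41–81.

[14] D.L. Donoho and G. Reeves, Achieving Bayes MMSE performance in the sparse signal + Gaussian white noise model when the noise level is unknown, in *Proc. IEEE International Symposium on Information Theory* (2013).

[15] P.J. Huber, Robust estimation of a location parameter. *Ann. Math. Statist.* **35** (1964) 73–101.

[16] S. Huet, Model selection for estimating the non zero components of a Gaussian vector. *ESAIM: PS* **10** (2006) 164–183.

[17] W. Jiang and C.-H. Zhang, General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** (2009) 1647–1684.

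[18] J. Jin, Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *J. R. Statist. Soc. B* **70** (2008) 461–493.

[19] T. Kim and B. Sen, Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843 (2026).

[20] S. Kotekal and C. Gao, Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350 (2024).

[21] R.V. Lenth, Quick and easy analysis of unreplicated factorials. *Technometrics* **31** (1989) 469–473.

[22] E. Roquain and N. Verzelen, False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Ann. Statist.* **50** (2022) 1095–1123.

[23] W. Su and E. Candès, SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* **44** (2016) 1038–1068.

[24] N. Verzelen, Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Statist.* **6** (2012) 38–90.
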